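\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\He}{He}

\title{Recovery of latent geometry in general spaces via rate distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao and Zhang used entropy counting to show when Gaussian or spherical inner products cannot be recovered from a random graph, and asked what happens in general latent spaces. We prove a recovery theorem for an arbitrary latent space and an arbitrary kernel. It involves two parameters of a single latent point: its rate-distortion function $R$ and a concentration parameter $K$. Suppose that the kernel has mean of constant order, that the average degree is much larger than $R$, and that the number of vertices satisfies $n\gg R^2/K$. Then one posterior sample recovers every function of two latent points that is stable under approximate symmetries of the kernel. The degree condition is needed in every model. The condition on $n$ is sharp up to logarithms throughout the range of $K$. Hence entropy counting gives the recovery threshold in all spaces with $K\gtrsim R$, and in all spaces when the degree is $O(\sqrt n)$, but not in general. As an application, the threshold for recovering distances at edge density $p$ in $d$-dimensional product spaces is $d\asymp np$, even for non-monotone links.
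\end{abstract}

\section{Introduction}

A latent space model assigns to each of $n$ vertices a hidden point $z_i$, drawn independently from a distribution $\mu$ on a space $\cX$, and joins $i$ to $j$ with probability $t\,w(z_i,z_j)$ \cite{HRH02}. Here $w$ is a kernel with values in $[0,1]$, and $t$ controls the sparsity. One would like to read the geometry off the adjacency matrix $A$, that is, to estimate $f(z_i,z_j)$ for a function $f$ such as an inner product or a distance.

When the dimension $d$ of the space grows with $n$, this problem has been studied mainly for Gaussian and spherical points. Mao and Zhang \cite{MZ24} proved that inner products cannot be recovered if $d\gtrsim nh(p)$, where $p$ is the edge density and $h$ is the binary entropy function. For threshold kernels, spectral methods come within logarithmic factors of this bound \cite{LS23,FZ26}. They have also been analyzed for anisotropic Gaussian points \cite{MM26} and for smooth kernels on the sphere \cite{MWX26}. These analyses rest on an expansion of the kernel whose linear term is the Gram matrix. In general metric measure spaces, distances can be denoised for monotone links under a lower bound on the mass of small balls \cite{HJM26}, a hypothesis suited to low dimension. Mao and Zhang asked for recovery results for general distributions and metric spaces, such as the high-dimensional tori of \cite{BB24}.

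Their entropy argument uses nothing about the kernel, so it raises a basic question: is a lack of entropy the only reason why recovery can fail? We answer this question with Theorem~\ref{thm:main}, which places no structural assumption on $\cX$, $\mu$, or $w$. Let $R$ be the information needed to locate one latent point approximately. Let $K$ be the information about the point that can be erased by moving it slightly. If $nt\gg R$ and $n\gg R^2/K$, then every $f$ that is nearly invariant under approximate symmetries of $w$ can be recovered. In the usual high-dimensional spaces, $R$ and $K$ are both of order $d$, so entropy counting gives the threshold (Corollaries~\ref{cor:threshold} and~\ref{cor:product}). The second condition is nevertheless a real obstruction. Theorem~\ref{thm:sharp} gives Gaussian models in which it determines the number of vertices required, which can be any power of $d$ strictly between $d$ and $d^2$.

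Estimating the matrix $(w(z_i,z_j))$ is the easy part; in a threshold graph with $t=1$ it is observed. The main task is to show that two configurations with nearly the same kernel matrix have nearly the same geometry. For infinite samples, this is the subject of Gromov's reconstruction theorem \cite{Gro99} and of the uniqueness theorem for graphons \cite{BCL10}. Finite-sample comparisons through the empirical measure (see, e.g., \cite{XW26}) need $n$ exponential in $d$, while we allow $n$ to be almost linear in $d$. We first condition on a small fraction of the points, following the pinning method \cite{Mon08,RT12} and information-theoretic proofs of de Finetti theorems \cite{BH17}. This leaves each remaining point with a law that may be nearly singular with respect to $\mu$. We restore that law by a transportation inequality, in the spirit of Marton \cite{Mar96}. The key step, Lemma~\ref{lem:erase}, shows that doing so preserves the values of the kernel.

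Finally, a related chain-rule argument addresses the question of optimal rates, also raised in \cite{MZ24}, at the level of edge probabilities. Theorem~\ref{thm:rate} bounds the risk of link prediction in every model, from both sides, by the risk in a problem with only one unknown point.

\section{Main results}

Let $(\cX,\mu)$ be a standard Borel probability space, let $w:\cX^2\to[0,1]$, and let $t\in(0,1]$ and $n\ge2$. All functions of two latent points are symmetric and Borel. Draw $Z=(z_1,\dots,z_n)\sim\mu^{\otimes n}$. Given $Z$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}:=t\,w(z_i,z_j)$. Write $\bar w:=\E w(z_1,z_2)$, so that $p=t\bar w$. The model $(\mu,w,t)$ is known. Logarithms are natural, and $C$ denotes absolute constants.

We use the loss $\ell(a,b):=|a-b|\wedge1$. For $f:\cX^2\to\R$, let
$$
\cE_n(f):=\inf_{\hat f}\binom n2^{-1}\sum_{i<j}\E\,\ell\big(\hat f_{ij},f(z_i,z_j)\big),
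$$
where $\hat f$ ranges over possibly randomized estimators based on $A$. Let $\Pi$ be the set of couplings of $\mu$ with itself. Define
$$
\rho_f(x,x'):=\int\ell\big(f(x,y),f(x',y)\big)\,\mu(dy),\qquad \rho:=\rho_w .
$$
The pseudometric $\rho$ is the neighborhood distance of Lov\'asz and Szegedy \cite{LSz10}.

\begin{definition}[Rate-distortion and concentration functions]\label{def:RK}
For $\eps\in(0,1)$, let
$$
R(\eps):=\inf\big\{I(x;x'):\ (x,x')\sim\pi\in\Pi,\ \E\rho(x,x')\le\eps\big\}.
$$
Let $K(\eps)$ be the supremum of all $K$ with the following property. Whenever $x\sim\mu$ and $S$ is a random element of a standard Borel space with $I(x;S)\le K$, some Markov kernel produces from $(x,S)$ a point $\tilde x\sim\mu$ that is independent of $S$ and satisfies $\E\rho(x,\tilde x)\le\eps$.
\end{definition}

Resampling a point within its cell of a finite partition gives upper bounds on $R$. Transportation inequalities, applied to the law of $x$ given $S$, give lower bounds on $K$.\footnote{The couplings used in this paper depend measurably on $S$. Maximal couplings and Marton's coupling are explicit, and optimal couplings admit a measurable selection \cite[Corollary~5.22]{Vil09}.} In every model, maximal coupling and Pinsker's inequality give
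\begin{equation}\label{eq:pinsker}
K(\eps)\ge2\eps^2 .
\end{equation}
High-dimensional spaces usually do much better. For example, let $\mu$ be the normalized volume of a closed connected $d$-manifold with Ricci curvature at least $d-1>0$, and let $\rho$ be at most $L$ times the geodesic distance. The Bishop--Gromov inequality gives $R(\eps)\le d\log(2+CL/\eps)$. The inequality $W_2^2(\nu,\mu)\le2\KL(\nu\|\mu)/(d-1)$ of \cite{OV00} gives $K(\eps)\ge(d-1)\eps^2/(2L^2)$.

The graph cannot distinguish configurations related by a symmetry of $w$, so the estimand must respect such symmetries. We quantify this with the distortion used in the Gromov--Wasserstein distance \cite{Mem11}.

\begin{definition}[Stability]\label{def:stable}
For $\pi\in\Pi$ and independent pairs $(x,x'),(y,y')\sim\pi$, let
$$
\dis_f(\pi):=\E\,\ell\big(f(x,y),f(x',y')\big).
$$
Let $\omega_f$ be the smallest nondecreasing concave function on $[0,\infty)$ such that $\dis_f(\pi)\le\omega_f(\dis_w(\pi))$ for all $\pi\in\Pi$. Along a sequence of models, $f$ is \emph{stable} if $\dis_w(\pi_n)\to0$ implies $\dis_f(\pi_n)\to0$.
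\end{definition}

Stability is a property of $\mu$, $w$, and $f$, and involves no sample. Some such condition is necessary. If the pairs $(z_i,z_i')$ are i.i.d.\ from $\pi$, the graphs generated by the two configurations can be coupled to differ on an expected fraction $t\dis_w(\pi)$ of the pairs. In particular, $\dis_w(\pi)=0$ forces $\cE_n(f)\ge\dis_f(\pi)/2$ for all $n$. Our main result is the following.

\begin{theorem}[Recovery in an arbitrary latent space]\label{thm:main}
Fix $\eps\in(0,1)$, put $R:=1+R(\eps)$ and $K:=K(\eps)$, and let
$$
\eta:=\eps+\sqrt{\frac{\bar wR}{nt}}+\frac Rn+\frac{R^2}{nK}.
$$
Let $Z'=(z_1',\dots,z_n')$ be drawn from the posterior distribution of $Z$ given $A$. Then, for every $f$,
$$
\cE_n(f)\le\E\,\ell\big(f(z_1,z_2),f(z_1',z_2')\big)\le C\big(\omega_f(\eta)+\eta\big).
$$
\end{theorem}

The configuration $Z'$ depends on neither $f$ nor $\eps$. Section~\ref{sec:main} contains the proof. The matching negative result is a version of the entropy counting of \cite{MZ24}, applied to a single vertex.

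\begin{proposition}[Entropy counting]\label{prop:converse}
If $R(\eps)>nt\,h(\bar w)$, then every estimator $\hat w$ that does not use $A_{12}$ satisfies $\E|\hat w-w(z_1,z_2)|\ge\eps/2$. Moreover, $\cE_n(w)\ge(1-t)\eps/2$.
\end{proposition}

\begin{proof}
Write $A_{ij}=M_{ij}B_{ij}$, where $B_{ij}$ is Bernoulli with mean $w(z_i,z_j)$ and $M_{ij}$ is an independent Bernoulli variable with mean $t$. Revealing $M_{ij}$ shows that $I(z_i,z_j;A_{ij})\le t\,h(\bar w)$. For $S:=(z_j,A_{1j})_{j\ge3}$, conditional independence of the edges gives
\begin{equation}\label{eq:row}
I(z_1;S)\le\sum_{j\ge3}I(z_1,z_j;A_{1j})\le nt\,h(\bar w).
\end{equation}
Let $x'$ be a conditionally independent copy of $z_1$ given $S$. Then $I(z_1;x')<R(\eps)$, so $\E\rho(z_1,x')>\eps$. The estimator $\hat w$ is a function of $S$, $z_2$, and independent noise. Hence $(z_1,z_2,\hat w)$ and $(x',z_2,\hat w)$ have the same law, and
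$$
\eps<\E|w(z_1,z_2)-w(x',z_2)|\le2\,\E|\hat w-w(z_1,z_2)|.
$$
For the last claim, clip an arbitrary estimator to $[0,1]$ and condition on $M_{12}=0$.
\end{proof}

\begin{corollary}[Recovery threshold]\label{cor:threshold}
Consider a sequence of models with $nt\to\infty$. Suppose that either $K(\eps)=\Omega(R(\eps))$ for each fixed $\eps$, or $t=O(n^{-1/2})$.
\begin{enumerate}
\item If $R(\eps)=o(nt)$ for each fixed $\eps$, then $\cE_n(f)\to0$ for every stable $f$.
\item If $R(\eps)\ge nt$ for some fixed $\eps$, then the stable function $w(z_1,z_2)$ cannot be estimated consistently without $A_{12}$. If also $\limsup t<1$, then $\liminf\cE_n(w)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f$ be stable and $\delta>0$. There is $\eta_0>0$ such that, for all large $n$, $\dis_w(\pi)\le\eta_0$ implies $\dis_f(\pi)\le\delta$. Thus $\omega_f(s)\le\delta+s/\eta_0$. In the first case, either hypothesis together with \eqref{eq:pinsker} gives $\eta=\eps+o(1)$ in Theorem~\ref{thm:main}. Let $\eps\to0$ and then $\delta\to0$. The second case is Proposition~\ref{prop:converse}.
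\end{proof}

A large class of functions is stable in every model. It includes the inner products of population spectral embeddings defined by a Lipschitz filter.

\begin{lemma}[Spectral functions are stable]\label{lem:spectral}
Let $v\in L^2(\mu^{\otimes2})$ be a real symmetric kernel with integral operator $T$. Let $g:\R\to\mathbb C$ be $L$-Lipschitz with $g(0)=0$, and let $f$ be the kernel of $g(T)$. For independent pairs $(x,x'),(y,y')\sim\pi\in\Pi$,
$$
\E|f(x,y)-f(x',y')|^2\le L^2\,\E|v(x,y)-v(x',y')|^2 .
$$
In particular, $\omega_f(s)\le L\sqrt s$ if $v=w$ and $g$ is real.
\end{lemma}

\begin{proof}
The two coordinates define isometries $J_1,J_2:L^2(\mu)\to L^2(\pi)$. Put $T_k:=J_kTJ_k^*$, so that $g(T_k)=J_kg(T)J_k^*$. The claim is then the standard inequality $\|g(T_1)-g(T_2)\|_{\HS}\le L\|T_1-T_2\|_{\HS}$ \cite{Kit85}. Indeed, for complete eigensystems $(\lambda_i,e_i)$ of $T_1$ and $(\lambda_j',e_j')$ of $T_2$, the square of the left side is $\sum_{i,j}|g(\lambda_i)-g(\lambda_j')|^2\langle e_i,e_j'\rangle^2$.
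\end{proof}

We next apply the theorem to distances in product spaces. Fix a standard Borel probability space $(\cM,\nu)$ and a symmetric function $c:\cM^2\to\R$ with finite moments of all orders under $\nu^{\otimes2}$. Assume that $\int c(u,v)\,\nu(dv)=0$ for almost every $u$ and that $\int c^2\,d\nu^{\otimes2}=1$. Set
\begin{equation}\label{eq:product}
\mu:=\nu^{\otimes d},\qquad f(x,y):=\frac1{\sqrt d}\sum_{a=1}^dc(x_a,y_a),\qquad w:=\phi\circ f .
\end{equation}
This covers the standardized $q$th power of the $\ell_q$ distance, for fixed $q<\infty$, on the torus, on the hypercube, and on powers of any compact homogeneous metric space. It also covers inner products of vectors with i.i.d.\ standardized coordinates having all moments.

\begin{corollary}[Product spaces]\label{cor:product}
Fix a Borel function $\phi:\R\to[0,1]$ that is continuous almost everywhere and is not almost everywhere equal to an even function. In the model \eqref{eq:product}, let $d\to\infty$ and let $t=t_n$ be arbitrary. If $d=o(np)$, then $f(z_i,z_j)$ can be estimated with mean squared error tending to zero. If $np=o(d)$, then $\liminf\cE_n(f)>0$.
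\end{corollary}

The proof is in Section~\ref{sec:product}. The link $\phi$ may be a step function. It may also be orthogonal to the first several nonconstant Hermite polynomials, in which case the linear term used by spectral methods is absent.

The following result shows that entropy counting does not always give the threshold, and that the term $R^2/(nK)$ cannot be improved beyond logarithmic factors. It is proved in Section~\ref{sec:sharp}.

\begin{theorem}[A second obstruction]\label{thm:sharp}
Let $d\to\infty$ through even integers, and let $\Lambda\to\infty$ with $\Lambda=o(d)$. Take $t=1$ and $w(x,y)=(1+\cos\langle x,y\rangle)/2$. There are centered Gaussian measures $\mu$ on $\R^d$ and a stable function $f$ such that the following hold.
\begin{enumerate}
\item For each fixed $\eps$, we have $R(\eps)=O(d\log d)$ and $K(\eps)=\Omega(\Lambda)$. Consequently, $\cE_n(f)\to0$ if $n\gg d^2\log^2d/\Lambda$.
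\item If $n=o(d^2/\Lambda)$, then $\liminf\cE_n(f)>0$.
\end{enumerate}
\end{theorem}

We end with the rate of estimation of the edge probabilities. Let $H_0:=H(A_{12}\mid Z)$, let $A_{-12}$ denote the graph with the pair $\{1,2\}$ hidden, and introduce an extra vertex $0$. Define
$$
\Delta_n:=H(A_{12}\mid A_{-12})-H_0,\qquad
\delta_m:=H(A_{0m}\mid z_1,\dots,z_m,A_{01},\dots,A_{0,m-1})-H_0 .
$$
Thus $\Delta_n$ is the Bayes risk, in Kullback--Leibler loss, of estimating $P_{12}$ from the rest of the graph. The quantity $\delta_m$ is the corresponding risk of an oracle that knows all latent points but one.

\begin{theorem}[Rate of link prediction]\label{thm:rate}
In every model,
$$
\delta_{n-1}\le\Delta_n\le\frac{16}{n^2-1}\sum_{m=1}^{n-1}m\,\delta_m .
$$
\end{theorem}

In particular, an oracle bound $\delta_m\le Bm^{-\alpha}$ with $0<\alpha<2$ gives $\Delta_n=O_\alpha(Bn^{-\alpha})$ with no logarithmic loss. This is the optimal rate whenever the oracle bound is tight. If $w$ is bounded away from $0$ and $1$, both risks are comparable to $t$ times the mean squared error for $w$.

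\begin{proof}
The lower bound follows by conditioning on $z_2,\dots,z_n$. For the upper bound, independence of the $z_i$ and the chain rule give
$$
I(Z;A)\le\sum_iI\big(z_i;A\mid(z_j)_{j\ne i}\big)=n\sum_{m=1}^{n-1}\delta_m .
$$
Next reveal the entries $A_{km}$, $m<k$, in lexicographic order. The contribution of $A_{km}$ to $I(Z;A)$ is $H(A_{km}\mid\text{earlier entries})-H_0$. It is at least $\Delta_n$, by conditioning on all other entries. It is also at least $\delta_m$, by conditioning on $z_1,\dots,z_{k-1}$. Hence $I(Z;A)\ge\sum_m(n-m)\max\{\Delta_n,\delta_m\}$, and so
$$
\sum_{m=1}^{n-1}(n-m)(\Delta_n-\delta_m)_+\le\sum_{m=1}^{n-1}m\,\delta_m .
$$
Keep only the terms with $m\ge n/2$ on the left. For these, $n-m\le m$, and the weights $n-m$ sum to at least $(n^2-1)/8$. The claim follows.
\end{proof}

\paragraph{Open problems.}
The results above have three limitations.
\begin{itemize}
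\item \emph{Efficient algorithms:} Our estimator samples from the posterior of a known model, and we make no claim about its running time.
\item \emph{Kernels with small mean:} Theorem~\ref{thm:main} applies when $\bar w\to0$, but we have not shown that it captures the factor $\log(1/p)$ in the threshold $nh(p)$ for sparse spherical graphs.
\item \emph{Rates for the geometry:} Theorem~\ref{thm:rate} concerns edge probabilities. For general $f$, we do not expect the error bound in Theorem~\ref{thm:main} to be optimal far above the threshold.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Since $\ell\le1$, we may assume that $\eta\le1/100$. Fix $\tau\in\Pi$ with mutual information at most $R$ and $\E_\tau\rho\le\eps$. We also regard $\tau$ as a channel that preserves $\mu$. Concavity gives $\omega_f(\lambda s)\le\lambda\omega_f(s)$ for $\lambda\ge1$.

Section~\ref{sec:kernel} shows that $Z$ and $Z'$ have similar kernel matrices. Sections~\ref{sec:pin} and~\ref{sec:erase} turn their joint law into a random element of $\Pi$, to which Definition~\ref{def:stable} applies. We begin with two elementary facts.

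\begin{lemma}\label{lem:change}
For probability measures $P,Q$ and a function $\varphi$ with values in $[0,1]$,
$$
\E_P\varphi\le2\E_Q\varphi+2\min\{\KL(P\|Q),\KL(Q\|P)\}.
$$
In particular, for any random points $x,x',y$ with $y\sim\mu$ and any $g:\cX^2\to\R$,
\begin{equation}\label{eq:change}
\E\,\ell\big(g(x,y),g(x',y)\big)\le2\E\rho_g(x,x')+2I(y;x,x').
\end{equation}
\end{lemma}

\begin{proof}
Identify $P$ and $Q$ with their densities. Then $\|\sqrt{\varphi P}\|_2\le\|\sqrt{\varphi Q}\|_2+\|\sqrt P-\sqrt Q\|_2$, and the square of the last term is at most either divergence. For \eqref{eq:change}, let $Q$ be the product of the laws of $(x,x')$ and $y$.
\end{proof}

\begin{lemma}\label{lem:oneside}
For $\sigma\in\Pi$, we have $\dis_w(\sigma)\le2\E_\sigma\rho$ and $\E_\sigma\rho_f\le2\omega_f(\E_\sigma\rho)$.
\end{lemma}

\begin{proof}
The first bound follows by changing one argument of $w$ at a time. For the second, let $\pi$ be the equal mixture of $\sigma$ and the identity coupling. Then $\dis_w(\pi)\le2\E_\pi\rho=\E_\sigma\rho$, while $\dis_f(\pi)\ge\frac12\E_\sigma\rho_f$.
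\end{proof}

\subsection{The kernel matrix}\label{sec:kernel}

This step uses the familiar relation between mutual information and cumulative prediction error \cite{HKS94,YB99}.

\begin{lemma}\label{lem:kernel}
We have $\E|w(z_1,z_2)-w(z_1',z_2')|\le8\eps+8\sqrt{\bar wR/(nt)}$.
\end{lemma}

\begin{proof}
Pass each $z_i$ independently through $\tau$ to obtain $U=(u_1,\dots,u_n)$. Then $I(A;U)\le I(Z;U)\le nR$. Order the pairs $e=\{i,j\}$, and put
$$
q_e:=\E[P_e\mid A_{<e}],\qquad r_e:=\E[P_e\mid A_{<e},U].
$$
These are the conditional probabilities of $A_e=1$. The chain rule and the Hellinger bound on divergence give $\sum_e\E(\sqrt{r_e}-\sqrt{q_e})^2\le nR$. Also $\E(\sqrt{r_e}+\sqrt{q_e})^2\le4p$. By the Cauchy--Schwarz inequality, the average of $\E|r_e-q_e|$ over $e$ is at most $4\sqrt{pR/n}$.

Since $t\,w(u_i,u_j)$ is a function of $U$, Jensen's inequality and Lemma~\ref{lem:oneside} give
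$$
\E|P_e-r_e|\le2\,\E|P_e-t\,w(u_i,u_j)|\le4t\eps .
$$
So the average of $\E|P_e-q_e|$ is at most $4t\eps+4\sqrt{pR/n}$. Now $q_e$ is a function of $A$, and $(Z',A)$ has the same law as $(Z,A)$. The triangle inequality and exchangeability finish the proof.
\end{proof}

Now pass each $z_i'$ independently through $\tau$, and call the output $v_i$. Write $V=(v_1,\dots,v_n)$ and $y_i:=(z_i,v_i)$. The sequence $(y_i)$ is exchangeable, both $Z$ and $V$ have law $\mu^{\otimes n}$, and
\begin{equation}\label{eq:ZV}
I(Z;V)\le nR,\qquad\E|w(z_1,z_2)-w(v_1,v_2)|\le10\eta .
\end{equation}
Since $\dis_f(\tau)\le\omega_f(2\eps)$, it suffices to prove the theorem with $V$ in place of $Z'$.

\subsection{Conditioning on a set of vertices}\label{sec:pin}

\begin{lemma}\label{lem:pin}
There is an integer $0\le k<n/4$ such that $S:=(y_1,\dots,y_k)$ satisfies, for all distinct $a,b>k$,
$$
I(y_a;y_b\mid S)\le16\eta,\qquad I(z_a;S)<K,\qquad I(v_a;S)<K .
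$$
\end{lemma}

\begin{proof}
Let $m:=\lfloor\min\{n/4,\,nK/(4R)\}\rfloor$. Since $\eta\le1/100$ and $R\ge1$, we have $m\ge25$. For $0\le j<n$, define
$$
D_j:=\E\,\KL\big(P_{y_{j+1}\mid y_1,\dots,y_j}\,\big\|\,\mu\otimes\mu\big).
$$
The chain rule gives $\sum_jD_j=I(Z;V)\le nR$. By exchangeability,
$$
D_{j+1}-D_j=I(y_{j+1};y_{j+2}\mid y_1,\dots,y_j)\ge0 .
$$
Therefore $D_m\le nR/(n-m)\le2R$, and some $k<m$ satisfies
$$
D_{k+1}-D_k\le\frac{2R}m\le\frac{16R}n+\frac{16R^2}{nK}\le16\eta .
$$
This proves the first bound.

The $v_j$ are independent, so $I(Z;V)=\sum_{j=1}^nI(v_j;Z,v_1,\dots,v_{j-1})$. By exchangeability, the summands are nondecreasing in $j$. Hence $I(Z;v_1,\dots,v_k)\le kR$. The $z_j$ are also independent, so
$$
(n-k)I(z_a;S)\le I(z_{k+1},\dots,z_n;S)\le I(Z;v_1,\dots,v_k)\le kR .
$$
Thus $I(z_a;S)\le2mR/n<K$. The argument for $v_a$ is symmetric.
\end{proof}

\subsection{Restoring the marginals}\label{sec:erase}

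Given $S$, the pairs $y_a$ and $y_b$ are nearly independent, but the marginals of $y_a$ are no longer $\mu$. We repair them with Definition~\ref{def:RK}. For each $a>k$, generate $\tilde z_a$ from $(z_a,S)$ and $\tilde v_a$ from $(v_a,S)$. Use the same two Markov kernels for all $a$, with independent randomness. Each of $\tilde z_a$ and $\tilde v_a$ has law $\mu$ and is independent of $S$, and
$$
\E\rho(z_a,\tilde z_a)\le\eps,\qquad\E\rho(v_a,\tilde v_a)\le\eps .
$$
Put $\tilde y_a:=(\tilde z_a,\tilde v_a)$. Its conditional law $\pi_S$ given $S$ does not depend on $a$ and belongs to $\Pi$ almost surely. By data processing,
\begin{equation}\label{eq:indep}
I(y_a,\tilde y_a;\,y_b,\tilde y_b\mid S)\le16\eta .
\end{equation}

It does not follow directly that $w(\tilde z_a,z_b)$ is close to $w(z_a,z_b)$. The distance $\rho$ compares two points against an \emph{independent} third point, while the move from $z_a$ to $\tilde z_a$ depends on $S$, which may carry much information about $z_b$. We get around this by compressing $\tilde z_a$ to $R$ nats. The compressed point cannot be informative about many of the independent points $z_b$ at once.

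\begin{lemma}\label{lem:erase}
For distinct $a,b>k$,
\begin{align*}
\E|w(z_a,z_b)-w(\tilde z_a,\tilde z_b)|&\le C\eta,\\
\E\,\ell\big(f(z_a,z_b),f(\tilde z_a,\tilde z_b)\big)&\le C\big(\omega_f(\eta)+\eta\big).
\end{align*}
The same bounds hold with $v,\tilde v$ in place of $z,\tilde z$.
\end{lemma}

\begin{proof}
Let $u$ be the output of $\tau$ on the input $\tilde z_a$. Let $J:=\{k+1,\dots,n\}\setminus\{a\}$, so that $|J|\ge n/2$. The triples $(z_j,z_a,u)$, $j\in J$, have the same law, and the points of $Z$ are independent. Hence
$$
|J|\,I(z_b;z_a,u)\le I\big((z_j)_{j\in J};z_a,u\big)\le I(Z;u)\le I(\tilde z_a;u)\le R,
$$
and so $I(z_b;z_a,u)\le2\eta$. Next, since $\tilde z_a$ is independent of $S$, \eqref{eq:indep} gives
$$
I(\tilde z_a;z_b,\tilde z_b)\le I(\tilde z_a;z_b,\tilde z_b\mid S)\le16\eta .
$$
In particular, $I(z_b;u,\tilde z_a)=I(z_b;\tilde z_a)\le16\eta$.

For $g\in\{w,f\}$, compare consecutive terms of the sequence
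$$
g(z_a,z_b),\qquad g(u,z_b),\qquad g(\tilde z_a,z_b),\qquad g(\tilde z_a,\tilde z_b).
$$
Applying \eqref{eq:change} to each step, with the three information bounds above, yields
\begin{align*}
\E\,\ell\big(g(z_a,z_b),g(\tilde z_a,\tilde z_b)\big)
&\le2\E\rho_g(z_a,u)+2\E\rho_g(u,\tilde z_a)+2\E\rho_g(z_b,\tilde z_b)+68\eta\\
&\le4\E\rho_g(z_a,\tilde z_a)+4\E_\tau\rho_g+68\eta .
\end{align*}
Both expectations in the last line are at most $\eps$ if $g=w$. By Lemma~\ref{lem:oneside}, they are at most $2\omega_f(\eps)$ if $g=f$. The proof for $V$ is identical.
\end{proof}

We can now finish. By \eqref{eq:ZV} and Lemma~\ref{lem:erase},
$$
\E|w(\tilde z_a,\tilde z_b)-w(\tilde v_a,\tilde v_b)|\le C\eta .
$$
By \eqref{eq:indep}, the law of $(S,\tilde y_a,\tilde y_b)$ has divergence at most $16\eta$ from the law in which $\tilde y_a$ and $\tilde y_b$ are drawn independently from $\pi_S$. Lemma~\ref{lem:change} therefore gives $\E\dis_w(\pi_S)\le C\eta$. Since $\pi_S\in\Pi$, Jensen's inequality gives $\E\dis_f(\pi_S)\le\omega_f(C\eta)$. Applying Lemma~\ref{lem:change} in the other direction, we get
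$$
\E\,\ell\big(f(\tilde z_a,\tilde z_b),f(\tilde v_a,\tilde v_b)\big)\le C\big(\omega_f(\eta)+\eta\big).
$$
Lemma~\ref{lem:erase} removes the tildes, and exchangeability replaces $(a,b)$ by $(1,2)$. This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:product}}\label{sec:product}

The variable $f(z_1,z_2)$ converges in law to $G\sim\cN(0,1)$, and each of its moments is bounded in $d$. Thus $\bar w\to\E\phi(G)>0$ and $p\asymp t$. For the positive part, it suffices to show that $R(\eps)=O(d)$, that $K(\eps)=\Omega(d)$, and that $f$ is stable. Then $\eta=\eps+o(1)$, so $f(z_1',z_2')-f(z_1,z_2)\to0$ in probability as in Corollary~\ref{cor:threshold}. Bounded fourth moments give convergence in $L^2$.

\subsection{Rate and concentration}\label{sec:RK}

Let $\gamma(u,u'):=\|c(u,\cdot)-c(u',\cdot)\|_{L^2(\nu)}$. For $(x,x')\sim\sigma\in\Pi$ and an independent $y\sim\mu$, put
$$
s(\sigma):=\E\big(f(x,y)-f(x',y)\big)^2=\frac1d\sum_{a=1}^d\E\gamma(x_a,x_a')^2 .
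$$
If $d\to\infty$ and $s(\sigma)\to0$, then $(f(x,y),f(x',y))$ converges in law to $(G,G)$. Since $\phi$ is continuous almost everywhere, $\E_\sigma\rho\to0$. So for every $\eps$ there is $\delta>0$ such that $s(\sigma)\le\delta$ implies $\E_\sigma\rho\le\eps$ for all large $d$.

The map $u\mapsto c(u,\cdot)$ can be approximated in mean square by simple functions. Hence $\cM$ has a partition into finitely many cells, say $N$, such that resampling within cells gives $\E\gamma^2\le\delta$. Resampling every coordinate in this way shows that $R(\eps)\le d\log N$.

Marton's inequality \cite{Mar96} states that any law $Q$ on $\cM^d$ can be coupled with $\nu^{\otimes d}$ so that the expected fraction of unequal coordinates is at most $\sqrt{\KL(Q\|\nu^{\otimes d})/(2d)}$. Apply it to the law of $x$ given $S$, and let $\sigma$ be the law of the resulting pair $(x,\tilde x)$. Since $\E\gamma(x_a,\tilde x_a)^4\le16\E c^4$, the Cauchy--Schwarz inequality gives
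\begin{equation}\label{eq:marton}
s(\sigma)\le4\sqrt{\E c^4}\,\big(I(x;S)/(2d)\big)^{1/4}.
\end{equation}
Therefore $K(\eps)=\Omega(d)$.

\subsection{Stability}

Suppose that $\dis_w(\pi)\to0$, and let $(x,x'),(y,y')\sim\pi$ be independent. Let $(G,G')$ be any subsequential limit in law of $(f(x,y),f(x',y'))$. Its marginals are standard normal, all joint moments converge, and $\phi(G)=\phi(G')$ almost surely. We must show that $G=G'$.

Let $\He_j$ denote the monic Hermite polynomials. We claim that
\begin{equation}\label{eq:orth}
\E\,\He_i(G)\He_j(G')=0\qquad\text{for }i\ne j.
\end{equation}
Define
$$
f_j(x,y):=\frac{j!}{d^{j/2}}\sum_{J\subset[d],\,|J|=j}\ \prod_{a\in J}c(x_a,y_a).
$$
Then $\|f_j\|_2^2\le j!$, and $\|f_j-\He_j(f)\|_2\to0$ as in \cite{RV80}. Indeed, Newton's identities express $f_j$ as a fixed polynomial in the power sums $p_r:=d^{-r/2}\sum_ac(x_a,y_a)^r$. This polynomial equals $\He_j(p_1)$ when $p_2=1$ and $p_r=0$ for $r\ge3$, and the power sums converge to these values in every $L^q$ with $q<\infty$.

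To prove \eqref{eq:orth}, assume by symmetry that $i<j$. Since $c$ has zero marginal means, the summands of $f_j$ act as operators on mutually orthogonal components of the Hoeffding decomposition of $L^2(\mu)$. So the operator norm of $f_j$ is at most $j!\,d^{-j/2}$.

Let $f_i^{(k)}$ be defined like $f_i$, with $c$ replaced by its spectral truncation $c^{(k)}$ of rank at most $k$. The truncation also has zero marginal means, so
$$
\|f_i-f_i^{(k)}\|_2^2\le i!\,\|c^{\otimes i}-(c^{(k)})^{\otimes i}\|_2^2 .
$$
This tends to zero as $k\to\infty$, uniformly in $d$. The kernel $f_i^{(k)}$ has rank at most $(kd)^i$, and hence nuclear norm at most $\sqrt{i!\,(kd)^i}$. Lifting operators to $L^2(\pi)$ as in Lemma~\ref{lem:spectral} preserves both norms. By trace duality,
$$
\big|\E f_i^{(k)}(x,y)f_j(x',y')\big|\le\sqrt{i!\,(kd)^i}\;j!\,d^{-j/2}\to0 .
$$
Letting $d\to\infty$ and then $k\to\infty$ proves \eqref{eq:orth}.

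Put $\varrho_j:=\E\He_j(G)\He_j(G')/j!\le1$, and expand $\phi=\sum_j\beta_j\He_j$. By \eqref{eq:orth}, we have $\E[G'\mid G]=\varrho_1G$ and
$$
0=\E\big(\phi(G)-\phi(G')\big)^2=2\sum_jj!\,\beta_j^2(1-\varrho_j).
$$
Since $\phi$ is not even, $\beta_j\ne0$ for some odd $j$. For this $j$ we get $\varrho_j=1$, so $\He_j(G)=\He_j(G')$ almost surely. A polynomial of odd degree takes each sufficiently large value exactly once. Hence $G'=G$ on the event $\{G>M\}$ for some constant $M$. On this event $\varrho_1G=\E[G'\mid G]=G$. Thus $\varrho_1=1$, and $G'=G$ almost surely.

\subsection{The case $np=o(d)$}

Take $S$ as in \eqref{eq:row}, so that $I(z_1;S)=o(d)$. By \eqref{eq:marton}, we can generate from $(z_1,S)$ a point $\tilde x\sim\mu$, independent of $S$, with $f(z_1,z_2)-f(\tilde x,z_2)\to0$ in $L^2$. Depending on $A_{12}$, an estimator of $f(z_1,z_2)$ takes one of two values. Both are functions of $S$, $z_2$, and independent noise, and $\tilde x$ is independent of this triple.

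By the law of large numbers for the coordinates of $z_2$ and the Berry--Esseen theorem, the conditional law of $f(\tilde x,z_2)$ given $z_2$ converges to $\cN(0,1)$ in Kolmogorov distance, in probability. Two intervals of length $1/2$ have total Gaussian measure less than $1/2$. So with probability at least $1/2-o(1)$, both values are at distance at least $1/4$ from $f(\tilde x,z_2)$. It follows that $\liminf\cE_n(f)\ge1/8$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We use a Gaussian measure that is slightly anisotropic. The oscillating kernel forces approximate symmetries to respect the anisotropy, but a small sample does not reveal the principal subspaces.

Choose $r>0$ with $\log r\in2\pi\mathbb Z$ and $r^{-2}\asymp\Lambda$, and put $\theta:=1/(r\sqrt d)$. Both $r$ and $\theta$ tend to zero. Let $s_a=1$ for half of the indices $a\in[d]$ and $s_a=-1$ for the rest. Define
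$$
r_a:=re^{s_a\theta},\qquad\sigma_a^2:=\frac{r_a}{1-r_a^2},\qquad\mu:=\bigotimes_{a=1}^d\cN(0,\sigma_a^2),\qquad\xi(x,y):=\theta\sum_{a=1}^ds_ax_ay_a .
$$
Under $\mu^{\otimes2}$, the variable $\xi$ converges in law to $\cN(0,1)$. The estimand is $f:=|\xi|$.

\subsection{Rate and concentration}

Let $\sigma:=\max_a\sigma_a\asymp\sqrt r$, so that $\rho(x,x')\le\sigma\|x-x'\|_2$. The Gaussian coupling with coordinatewise correlation $\sqrt{1-d^{-2}}$ has mutual information $d\log d$ and satisfies $\E\rho\to0$. Hence $R(\eps)\le d\log d$ for large $d$.

Talagrand's inequality $W_2^2(\nu,\mu)\le2\sigma^2\KL(\nu\|\mu)$ \cite{Tal96} provides $\tilde x$ with $\E\rho(x,\tilde x)\le\sigma^2\sqrt{2I(x;S)}$. Hence $K(\eps)=\Omega(r^{-2})=\Omega(\Lambda)$. The first part of the theorem now follows from Theorem~\ref{thm:main}, once $f$ is shown to be stable.

\subsection{Stability}

Let $\psi_k$ be the orthonormal Hermite functions in $L^2(\R)$. For $|\zeta|<1$, Mehler's formula states that
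$$
M_\zeta(u,v):=\sum_{k\ge0}\zeta^k\psi_k(u)\psi_k(v)=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\left(\frac{4\zeta uv-(1+\zeta^2)(u^2+v^2)}{2(1-\zeta^2)}\right).
$$
Put $(u_a,v_a):=\sqrt{(1+r_a^2)/(2r_a)}\,(x_a,y_a)$, and let $q_a$ be the density of $u_a$ under $\mu$. Then $M_{\ii r_a}(u_a,v_a)$ is a positive multiple of $\sqrt{q_a(u_a)q_a(v_a)}\,e^{\ii x_ay_a}$. Taking the product over $a$ gives
$$
e^{\ii\langle x,y\rangle}=\lambda_0\sum_{\alpha\in\mathbb Z_{\ge0}^d}\Big(\prod_a(\ii r_a)^{\alpha_a}\Big)e_\alpha(x)e_\alpha(y),
$$
where $\lambda_0>0$ and the functions $e_\alpha:=\prod_a\psi_{\alpha_a}(u_a)/\sqrt{q_a(u_a)}$ are orthonormal in $L^2(\mu)$. The terms with $\sum_a\alpha_a$ even form the spectral decomposition of $\cos\langle x,y\rangle$.

Apply to the cosine kernel the $\sqrt2$-Lipschitz function $g(\lambda):=\lambda\exp(\ii\log|\lambda/\lambda_0|)$, with $g(0)=0$. Our choice of $r$ gives $\exp(\ii\log r_a)=e^{\ii s_a\theta}$. So the resulting kernel is $f_0(x,y)=\frac12(F(x,y)+F(x,-y))$, where
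$$
F(x,y):=e^{\ii\langle x,y\rangle}\prod_a\frac{M_{\zeta_a}(u_a,v_a)}{M_{\ii r_a}(u_a,v_a)},\qquad\zeta_a:=\ii r_ae^{\ii s_a\theta}.
$$
The $a$th ratio equals $\exp(b_{0a}+b_{1a}(u_a^2+v_a^2)+b_{2a}u_av_a)$, with
$$
b_{0a}=\frac12\log\frac{1+r_a^2}{1-\zeta_a^2},\qquad
b_{1a}=\frac1{1+r_a^2}-\frac1{1-\zeta_a^2},\qquad
b_{2a}=\frac{2\zeta_a}{1-\zeta_a^2}-\frac{2\ii r_a}{1+r_a^2}.
$$
Since $\zeta_a^2=-r_a^2e^{2\ii s_a\theta}$, both $b_{0a}$ and $b_{1a}$ are $O(r^2\theta)$. For fixed $r_a$, their real parts are even in the angle $s_a\theta$, and are therefore $O(r^2\theta^2)=O(1/d)$. Hence $\sum_a(b_{0a}+b_{1a}(u_a^2+v_a^2))$ has a mean $B$ with bounded real part, and variance $O(dr^4\theta^2)=o(1)$. Also $b_{2a}=-2r_as_a\theta(1+o(1))$ uniformly in $a$, so $\sum_ab_{2a}u_av_a+\xi\to0$ in $L^2$. Thus, under $\mu^{\otimes2}$,
$$
f_0(x,y)=e^B\cosh\big(\xi-\ii\langle x,y\rangle\big)+o_{\Pp}(1),
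$$
and consequently
$$
\sinh^2\xi=|e^{-B}f_0|^2-\cos^2\langle x,y\rangle+o_{\Pp}(1).
$$

Suppose that $\dis_w(\pi)\to0$. Replacing $(x,y)$ by $(x',y')$ then changes the cosine by $o_{\Pp}(1)$. By Lemma~\ref{lem:spectral}, the same is true of $f_0$. These variables are tight, so $\sinh^2\xi$ changes by $o_{\Pp}(1)$, and hence so does $|\xi|$. Thus $f$ is stable.

\subsection{The case $n=o(d^2/\Lambda)$}

The risk $\cE_n(f)$ is nonincreasing in $n$, so we may assume that $n\ge d$. Let $O$ be an independent Haar element of $SO(d)$, and let $X$ be the matrix with columns $x_i:=Oz_i$. Any estimator is a function of $X$ and independent noise. With $U:=\operatorname{diag}(s_1,\dots,s_d)$, we have $\xi(z_i,z_j)=\theta\,x_i^\top OUO^\top x_j$. Since $\sigma_a^2/\sigma^2=1+O(\theta)$,
$$
I(O;X)\le n\KL\big(\mu\,\big\|\,\cN(0,\sigma^2I_d)\big)=O(nd\theta^2)=O(n\Lambda)=o(d^2).
$$

Haar measure on $SO(d)$ satisfies $W_2^2\le(C/d)\KL$ in the Frobenius norm, by its logarithmic Sobolev inequality \cite[Chapter~5]{Mec19} and \cite{OV00}. So there is a Haar element $\tilde O$, independent of $X$ and of the noise, with $\E\|O-\tilde O\|_F^2=o(d)$. Put $\tilde\xi_{ij}:=\theta\,x_i^\top\tilde OU\tilde O^\top x_j$. The spectral norm satisfies $\|X\|^2=O_{\Pp}(rn)$, so
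\begin{equation}\label{eq:rotate}
\sum_{i,j}\big(\xi(z_i,z_j)-\tilde\xi_{ij}\big)^2\le4\theta^2\|X\|^4\|O-\tilde O\|_F^2=o_{\Pp}(n^2).
\end{equation}

Fix $i\ne j$, and let $x_j^\perp$ be the component of $x_j$ orthogonal to $x_i$. Given $X$ and the noise,
$$
\tilde\xi_{ij}=\theta\|x_i\|_2\|x_j^\perp\|_2\;e^\top Ue'+\theta\langle x_i,x_j\rangle\;e^\top Ue
$$
for a uniformly random orthonormal pair $(e,e')$. The two coefficients are $(1+o_{\Pp}(1))\sqrt d$ and $O_{\Pp}(1)$. Moreover, $\sqrt d\,e^\top Ue'$ converges in law to $G\sim\cN(0,1)$, and $e^\top Ue\to0$ in probability. So the conditional law of $\tilde\xi_{ij}$ converges to $\cN(0,1)$ in probability. Together with \eqref{eq:rotate}, this gives
$$
\liminf\cE_n(f)\ge\inf_{b\in\R}\E\,\ell(b,|G|)>0,
$$
which completes the proof. \qed

\end{document}
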